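# Concentration of the duality gap in a wide neighborhood interior-point algorithm for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The wide neighborhood algorithm of Pirhaji, Mansouri and Zangiabadi for semidefinite optimization recenters only when a complementarity eigenvalue falls below a threshold. In this paper, we show that this rule can make an easy problem as slow as the worst case. We give a strictly complementary, nondegenerate problem of order $n$ with four constraints and a straight central path, together with starting points arbitrarily close to that path. From these points, a narrow neighborhood method reduces the duality gap by the factor $e^{-L}$ in $\lceil 8L\rceil$ iterations. The wide neighborhood algorithm gradually moves a constant fraction of the gap into one eigenvalue. For fixed parameters and large $L$, it needs $\Theta(L\min\{L,\sqrt n\})$ iterations. We find the exact asymptotics of this count and show that no step rule saves more than a factor $O(\log n)$. We also prove that an additional centering term gives an $O(\sqrt n+\sqrt k\,L)$ bound from every point of the wide neighborhood, where $k$ is the largest rank of a linear combination of the constraint matrices.

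**Keywords** Semidefinite optimization · Interior-point methods · Wide neighborhood · Iteration lower bounds

**Mathematics Subject Classification** 90C51 · 90C22

## 1 Introduction

Semidefinite optimization (SDO) is the minimization of a linear function over an affine section of the positive semidefinite cone. Primal–dual interior-point methods (IPMs), such as those using the Nesterov–Todd (NT) direction (Nesterov and Todd 1998), solve it by following the central path. For matrices of order $n$, narrow neighborhood methods reduce the duality gap by the factor $e^{-L}$ in $O(\sqrt nL)$ iterations. Wide neighborhoods are used in the expectation that they permit longer steps.

Ai (2004) obtained the bound $O(\sqrt nL)$ in a wide neighborhood for linear optimization, with quadratic convergence to a nondegenerate optimal vertex. Ai and Zhang (2005) proved the same iteration bound for monotone complementarity problems, and Li and Terlaky (2010) carried their method over to SDO. Pirhaji et al. (2015), building on Ai (2004) and Feng et al. (2014), reached this bound for SDO with a different direction. Their target lifts the eigenvalues of $XS$ lying below a fraction $\tau$ of the mean, and takes the same total amount from the other eigenvalues. If no eigenvalue is that small, it does no centering at all.

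Iteration lower bounds for linear optimization were given by Todd and Ye (1996), Deza et al. (2008) and Allamigeon et al. (2018). Their instances are also hard for narrow neighborhood methods. For SDO, Kojima et al. (1998) observed on a $2\times2$ problem that slowly vanishing off-diagonal entries can obstruct superlinear convergence; see also Sim (2011). Our example is built from two blocks of this kind.

Some problems are known to be easier than $n$ suggests. If every linear combination of the constraint matrices has rank at most $k$, the determinant of the dual slack has degree at most $k$. Short-step barrier methods then need only $O(\sqrt kL)$ iterations from a central start, by the theory of Güler (1997). Recently, Song and Zhang (2026) constructed a different barrier that replaces $n$ by the number $m$ of constraints, up to logarithmic factors. Either of $k$ and $m$ can be much smaller than the other.

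We ask how the target of Pirhaji et al. (2015) distributes the duality gap in the long run, and whether it can make such an easy problem hard. We add to the target a centering term of strength $\sigma\in[0,\tau]$, so that $\sigma=0$ is their algorithm. For fixed neighborhood parameters, we prove the following.

- For problems with $k\le4$, nearly central starting points and large $L$, the worst-case iteration count is $\Theta(L\min\{L,\sqrt n,1/\sigma\})$. It is attained on a problem that a narrow neighborhood method solves in $\lceil8L\rceil$ iterations from the same point.
- For $\sigma=0$, the count on that problem is asymptotic to $L^2/32$ when $1\ll L\ll\sqrt n$. When $L\gg\sqrt n\gg1$, it is within a factor 17 of the general upper bound of Pirhaji et al. (2015).
- For $\sigma=\tau$, every problem is solved in $O(\sqrt n+\sqrt kL)$ iterations from every point of the wide neighborhood.

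We know of no earlier example in which an $O(\sqrt nL)$ wide neighborhood algorithm loses the whole factor $\sqrt n$ against a narrow neighborhood method.

Section 2 recalls the NT direction and the neighborhoods. Section 3 states the algorithm, and Sect. 3.1 collects the estimates for one step. Section 4 proves the upper and lower bounds, and Sect. 5 discusses their scope.

We write $S^n$ for the real symmetric matrices of order $n$, and $H(Q)=(Q+Q^T)/2$ for any square matrix $Q$. For $Q\in S^n$, the positive and negative parts satisfy $Q=Q^++Q^-$, and $\|Q\|_F$ is the Frobenius norm. The norm $\|Q\|_{(k)}$ is the square root of the sum of the $k$ largest eigenvalues of $Q^2$. A prime marks a quantity after one step, and $1/0=\infty$.

## 2 Interior-point methods for SDO problems

Let $C\in S^n$, and let $A_1,\dots,A_m\in S^n$ be linearly independent. The primal and dual problems are

$$
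\begin{aligned}
&\min\{\mathbf{Tr}(CX):\ \mathbf{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
&\max\Big\{b^Ty:\ \sum_i y_iA_i+S=C,\ S\succeq0\Big\}.
\end{aligned}\tag{1}
$$

Their *constraint rank* is $k=\max_y\operatorname{rank}\sum_iy_iA_i$. The set $\mathcal F^0$ of feasible triples with $X,S\succ0$ is assumed to be nonempty.

For a point of $\mathcal F^0$, let $\mu=\mathbf{Tr}(XS)/n$. We call the eigenvalues $\lambda_1,\dots,\lambda_n$ of $XS/\mu$ its *weights*. They sum to $n$, and they all equal one exactly on the central path. The narrow and wide neighborhoods are the subsets of $\mathcal F^0$ given by

$$
\mathcal N_F(\gamma):\ \sum_i(\lambda_i-1)^2\le\gamma^2,\qquad
\mathcal N(\tau,\beta):\ \sum_i\big((\tau-\lambda_i)^+\big)^2\le\beta^2\tau^2. \tag{2}
$$

Throughout, $\beta,\tau\in(0,\frac13]$. In $\mathcal N(\tau,\beta)$ every weight is therefore at least $2\tau/3$.

Let $P\succ0$ be the NT scaling, defined by $PXP=P^{-1}SP^{-1}$, and put

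$$
\hat X=\frac{PXP}{\sqrt\mu},\qquad \Delta\hat X=\frac{P\Delta XP}{\sqrt\mu},\qquad \Delta\hat S=\frac{P^{-1}\Delta SP^{-1}}{\sqrt\mu},\qquad \Lambda=\hat X^2 .
$$

The eigenvalues of $\Lambda$ are the weights. A *target* $T$ is obtained by applying a real function to $\Lambda$. Its NT direction is the unique solution of

$$
\begin{gathered}
\mathbf{Tr}(A_i\Delta X)=0\ \ (i=1,\dots,m),\qquad \sum_i\Delta y_iA_i+\Delta S=0,\\
H\big(P(X\Delta S+\Delta XS)P^{-1}\big)=\mu(T-\Lambda).
\end{gathered}\tag{3}
$$

Since $T$ commutes with $\hat X$, the last equation is equivalent to

$$
\Delta\hat X+\Delta\hat S=D:=(T-\Lambda)\Lambda^{-1/2}. \tag{4}
$$

The full step gives $(X',y',S')=(X,y,S)+(\Delta X,\Delta y,\Delta S)$. With $E=H(\Delta\hat X\Delta\hat S)$, we have

$$
H\big((\hat X+\Delta\hat X)(\hat X+\Delta\hat S)\big)=T+E,\qquad \mathbf{Tr}(E)=0,\qquad \mu'=\mu\,\mathbf{Tr}(T)/n. \tag{5}
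$$

## 3 Search directions and algorithm

For a point of $\mathcal N(\tau,\beta)$, define

$$
\eta=\frac{\sum_i(\tau-\lambda_i)^+}{\sum_i(\lambda_i-\tau)^+},\qquad v(\lambda)=\tau+(1-\eta)(\lambda-\tau)^+ . \tag{6}
$$

The denominator of $\eta$ exceeds the numerator by $(1-\tau)n$ and is at most $n$. The matrix $V$ of Pirhaji et al. (2015) is $\mu v(\Lambda)$. For $\sigma\in[0,\tau]$, $t\in[0,1]$ and $\theta=1-t$, we use the target

$$
T=tf(\Lambda),\qquad f(\lambda)=(1-\sigma\theta)v(\lambda)+\sigma\theta. \tag{7}
$$

Then $\tau\le f(\lambda)\le\max\{\lambda,1\}$ and $\sum_if(\lambda_i)=n$, so $\mu'=t\mu$. The directions for all $t$ come from one linear system with three right-hand sides. We call $t\in(0,1]$ *admissible* if the full step ends in $\mathcal N(\tau,\beta)$.

**The wide neighborhood algorithm with centering parameter $\sigma$**

- **Input parameters:** $\varepsilon>0$, $\beta,\tau\in(0,\frac13]$, $\sigma\in[0,\tau]$ and $(X^0,y^0,S^0)\in\mathcal N(\tau,\beta)$.
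- **Output:** A feasible triple with duality gap at most $\varepsilon$.
- **step 0:** Put $j=0$.
- **step 1:** Stop if $\mathbf{Tr}(X^jS^j)\le\varepsilon$.
- **step 2:** Solve (3) for the targets (7). Let $t_j$ be the infimum of all $\bar t\in(0,1]$ such that every $t\in[\bar t,1]$ is admissible.
- **step 3:** Take the full step with $t=t_j$, increase $j$ by one and return to step 1.

For $\sigma=0$ this is the algorithm of Pirhaji et al. (2015). We denote the number of iterations by $K$ and put $L=\log(\mathbf{Tr}(X^0S^0)/\varepsilon)>0$.

**Remark 1** Lemma 3.3 below shows that $t_j$ exists. If $t_j=0$, the new point is optimal by continuity. If $t_j>0$, continuity gives $X',S'\succeq0$ and bounds the eigenvalues of $X'S'$ away from zero, so $t_j$ is admissible. The inequality defining $\mathcal N(\tau,\beta)$ then holds with equality at the new point, since otherwise slightly smaller values of $t$ would also be admissible.

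### 3.1 Technical results

The first two lemmas hold for every target.

**Lemma 3.1** *We have $\mathbf{Tr}(E^+)=-\mathbf{Tr}(E^-)\le\frac14\|D\|_{(k)}^2$.*

*Proof* The quadratic form of $E$ vanishes on the kernel of $\Delta\hat S$, which has dimension at least $n-k$. Hence $E$ has at most $k$ positive eigenvalues. The claim follows from $\mathbf{Tr}(E)=0$ and $4E=D^2-(\Delta\hat X-\Delta\hat S)^2\preceq D^2$. □

**Lemma 3.2** *If $\frac14\|D\|_{(k)}^2<\lambda_{\min}(T)$, then $X',S'\succ0$. Whenever $X',S'\succ0$, the following hold.*

(i) *The eigenvalues of $X'S'/\mu$ are majorized by those of $T+E$.*

(ii) *For each $s>0$, the matrix $X'S'/\mu$ has at most $k$ more eigenvalues below $s$ than $T$ has.*

*Proof* For $\alpha\in[0,1]$, the symmetric part of $(\hat X+\alpha\Delta\hat X)(\hat X+\alpha\Delta\hat S)$ is $(1-\alpha)\Lambda+\alpha(T+\alpha E)$. Under the first hypothesis this is positive definite by Lemma 3.1. Both factors thus remain nonsingular, and hence positive definite.

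By a theorem of Ky Fan (Bhatia 1997, Sect. III.5), the real parts of the eigenvalues of a real square matrix $Q$ are majorized by the eigenvalues of $H(Q)$. Together with (5), this gives (i).

For (ii), equation (4) yields

$$
\begin{pmatrix}\hat X+\Delta\hat X&\sqrt sI\\ \sqrt sI&\hat X+\Delta\hat S\end{pmatrix}
=\begin{pmatrix}T\hat X^{-1}&\sqrt sI\\ \sqrt sI&\hat X\end{pmatrix}
+\begin{pmatrix}-\Delta\hat S&0\\0&\Delta\hat S\end{pmatrix}.
$$

By Schur complements, the first matrix has as many negative eigenvalues as $X'S'/\mu$ has eigenvalues below $s$. The same holds for the second matrix and $T$. The third has $\operatorname{rank}\Delta\hat S\le k$ negative eigenvalues. Since the number of negative eigenvalues is subadditive, (ii) follows. □

As a benchmark, we record a primal–dual form of the known $O(\sqrt kL)$ bound.

**Corollary 1** *Full steps with $T=tI$ and $t=1-1/(4\sqrt k)$ preserve $\mathcal N_F(\frac13)$. They reduce the gap by the factor $e^{-L}$ in at most $\lceil4\sqrt kL\rceil$ iterations.*

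*Proof* Here $\|D\|_{(k)}^2\le\frac32(\frac13+\frac14)^2<0.52$ and $t\ge\frac34$. Lemmas 3.1 and 3.2 give $X',S'\succ0$ and

$$
t\Big(\sum_i(\lambda_i'-1)^2\Big)^{1/2}\le\|E\|_F\le0.13\sqrt2<\frac t3 .
$$

The count follows from $\mu'=t\mu$. □

From now on the target is (7). We measure the concentration of the gap by

$$
N=k+\sum_i(\lambda_i-1)^+\in[k,2n].
$$

**Lemma 3.3** *At every point of $\mathcal N(\tau,\beta)$,*

$$
\|D\|_{(k)}\le\tfrac{\sqrt3}{2}\sqrt{\beta\tau}+\tfrac43\theta\sqrt N. \tag{8}
$$

*Every $t$ with $0\le\theta\le\frac12\sqrt{\beta\tau/N}$ is admissible.*

*Proof* By (2) and (6), $\eta\le\beta\tau/((1-\tau)\sqrt n)$. Separating the weights below and above $\tau$, as in Corollary 2 of Pirhaji et al. (2015), we get

$$
\sum_i\frac{(v(\lambda_i)-\lambda_i)^2}{\lambda_i}\le\frac{\beta^2\tau^2}{2\tau/3}+\eta^2n\le\tfrac34\beta\tau .
$$

Moreover,

$$
tf(\lambda)-\lambda=t(1-\sigma\theta)(v(\lambda)-\lambda)-\theta\big((1+t\sigma)\lambda-t\sigma\big).
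$$

For $\lambda\ge2\tau/3$ we have $|(1+t\sigma)\lambda-t\sigma|\le\frac43\lambda$. The $k$ largest weights sum to at most $N$, so the triangle inequality gives (8).

Now let $\theta\le\frac12\sqrt{\beta\tau/N}$. Then $t\ge\frac56$, and (8) gives $\frac14\|D\|_{(k)}^2<0.6\beta\tau<t\beta\tau$. Since $T\succeq t\tau I$, Lemma 3.2 gives $X',S'\succ0$. Applying part (i) to the convex function $x\mapsto((t\tau-x)^+)^2$, we obtain

$$
t\Big(\sum_i((\tau-\lambda_i')^+)^2\Big)^{1/2}\le\|(t\tau I-T-E)^+\|_F\le\|E^-\|_F\le t\beta\tau .
$$

Hence $t$ is admissible. □

**Lemma 3.4** *If $t$ is admissible and $\theta\ge\frac12\sqrt{\beta\tau/N}$, then*

$$
\sqrt{N'}\le\big(1-\tfrac12\sigma\theta\big)\sqrt N+\tfrac32\theta\sqrt k. \tag{9}
$$

*Proof* Put $M=\sum_i(f(\lambda_i)-1)^+$. By (6) and (7), $M\le(1-\sigma\theta)(N-k)$. Lemmas 3.1 and 3.2(i), with the subadditivity of $Q\mapsto\mathbf{Tr}(Q^+)$, give

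$$
N'-k\le M+\|D\|_{(k)}^2/(4t).
$$

For positive numbers $x_i$ with mean one,

$$
\sum_i(x_i-1)^+=\sum_i(1-x_i)^+=\int_0^1\#\{i:x_i<s\}\,ds .
$$

Thus Lemma 3.2(ii) also gives $N'-k\le M+k$.

Let $R=\min\{k,\|D\|_{(k)}^2/(4t)\}$. By (8) and the hypothesis, $\|D\|_{(k)}\le(\sqrt3+\frac43)\theta\sqrt N$. If $t\ge\frac12$, bounding the minimum by the geometric mean gives $R\le\frac52\theta\sqrt{kN}$. If $t<\frac12$, then $R\le k\le2\theta\sqrt{kN}$. In both cases,

$$
N'\le(1-\sigma\theta)N+\sigma\theta k+R\le(1-\sigma\theta)N+3\theta\sqrt{kN}.
$$

Now (9) follows from $\sqrt{1+x}\le1+x/2$. □

## 4 Convergence analysis

### 4.1 An upper bound

**Theorem 4.1** *For every problem (1) and every starting point in $\mathcal N(\tau,\beta)$,*

$$
K\le1+\frac{2}{\sqrt{\beta\tau}}\min\Big\{\sqrt{2n}\,L,\ \Big(\sqrt{N_0}+\tfrac32\sqrt k\,L\Big)\min\{L,2/\sigma\}\Big\}.
$$

*In particular, for fixed $\beta,\tau$ and $\sigma=\tau$, we have $K=O(\sqrt n+\sqrt kL)$.*

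*Proof* All sums run over $0\le j\le K-2$. These steps do not yet reach the required precision, so $\sum\theta_j\le\sum\log(1/t_j)\le L$. Lemma 3.3 gives $\theta_j\sqrt{N_j}\ge\frac12\sqrt{\beta\tau}$, and therefore

$$
K-1\le\frac2{\sqrt{\beta\tau}}\sum\theta_j\sqrt{N_j}.
$$

The last sum is at most $\sqrt{2n}L$. Put $B=\sqrt{N_0}+\frac32\sqrt kL$. By (9), $\sqrt{N_j}\le B$, so the sum is at most $BL$. Finally, adding the inequalities (9) gives $\frac\sigma2\sum\theta_j\sqrt{N_j}\le B$. □

### 4.2 A problem on which the gap concentrates

For $n\ge8$, consider

$$
\min\{\mathbf{Tr}(X):\ X_{11}=X_{33}=1,\ X_{13}=0,\ X_{12}=X_{34},\ X\succeq0\}. \tag{10}
$$

Here $m=k=4$. The central path is the half-line

$$
X=\mathbf{Diag}(1,\mu,1,\mu,\mu,\dots,\mu),\qquad S=\mathbf{Diag}(\mu,1,\mu,1,1,\dots,1),
$$

and its limit is strictly complementary. The principal submatrices of the $A_i$ on the indices $\{1,3\}$ span $S^2$, and those on the remaining indices vanish. Hence the limit is primal and dual nondegenerate in the sense of Alizadeh et al. (1997).

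We use the strictly feasible points

$$
\begin{aligned}
X&=\mathbf{Diag}\left(\begin{pmatrix}1&u\\u&z\end{pmatrix},\begin{pmatrix}1&u\\u&w\end{pmatrix},xI_{n-4}\right),\\
S&=\mathbf{Diag}\left(\begin{pmatrix}z&u\\u&1\end{pmatrix},\begin{pmatrix}w&-u\\-u&1\end{pmatrix},I_{n-4}\right),
\end{aligned}\tag{11}
$$

where $z,w>u^2$ and $x>0$. Put $r=\sqrt{z/\mu}$ and $a=|u|/\sqrt\mu$. The weights are

$$
h=(r+a)^2,\qquad \ell=(r-a)^2,\qquad g=(w-u^2)/\mu,\qquad q=x/\mu,
$$

with multiplicities $1,1,2,n-4$. Since they sum to $n$,

$$
h=1+(1-\ell)+2(1-g)+p,\qquad p:=(n-4)(1-q). \tag{12}
$$

We call a point (11) *special* if it lies in $\mathcal N(\tau,\beta)$ and satisfies $\ell\le1$, $g\le1$ and $\tau\le q\le1$. At a special point $h\ge1$. At most three weights are below $\tau$, so

$$
\eta\le\frac{\sqrt3\beta\tau}{(1-\tau)n}\le\frac1{3n}. \tag{13}
$$

For $0<\delta\le\frac15$, let $Z_\delta$ be the point (11) with

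$$
u=\tfrac12\big(\sqrt{1+\delta}-\sqrt{1-\delta}\big),\qquad z=1-u^2,\qquad w=1+u^2,\qquad x=1 .
$$

It has $\mu=1$ and weights $1+\delta,1-\delta,1,\dots,1$. Thus it is special and lies in $\mathcal N_F(\sqrt2\delta)$. From $Z_\delta$, the method of Corollary 1 needs at most $\lceil8L\rceil$ iterations.

The next lemma describes the mechanism. Each step transfers weight from $g$ to the first block, and the target refills $g$ at the expense of all weights above $\tau$, including the $n-4$ copies of $q$.

**Lemma 4.1** *Let the current point be special and let $t$ be admissible. Put*

$$
c_+=\frac{f(h)-h}{\sqrt h},\qquad c_-=\frac{f(\ell)-\ell}{\sqrt\ell},\qquad \omega=\frac1t\Big(\frac{\theta a}2+\frac{t(c_--c_+)}4\Big)^2 .
$$

*Then the new point is special, and*

$$
q'=f(q),\qquad g'=f(g)-\omega,\qquad h'+\ell'=f(h)+f(\ell)+2\omega, \tag{14}
$$

$$
r'=\sqrt{r^2+\tfrac12r(c_++c_-)},\qquad a'=\Big|\frac{1+t}{2\sqrt t}\,a-\frac{\sqrt t}4(c_--c_+)\Big|, \tag{15}
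$$

$$
\frac{\theta^2a^2}{4t}\le\omega\le1. \tag{16}
$$

*If $\sigma=0$, then also $\ell'\le\max\{\ell,\frac12\}$.*

*Proof* Changing the signs of the second and fourth coordinates preserves (10), so we may assume $u\ge0$. We seek a solution of (3) that changes only $u,z,w,x$ in (11). Every such direction satisfies the feasibility equations.

The matrix $P$ is block diagonal, with first block $\mathbf{Diag}(z^{1/4},z^{-1/4})$. The first blocks of $\hat X$ and $\Delta\hat X+\Delta\hat S$ are

$$
\begin{pmatrix}r&a\\a&r\end{pmatrix}\qquad\text{and}\qquad\frac1{\sqrt\mu}\begin{pmatrix}\Delta z/\sqrt z&2\Delta u\\2\Delta u&\Delta z/\sqrt z\end{pmatrix}.
$$

Both have the eigenvectors $(1,\pm1)^T$. The other two blocks of $X\Delta S+\Delta XS$ are $(\Delta w-2u\Delta u)I$ and $\Delta x\,I$. The last equation of (3) therefore reduces to

$$
\begin{gathered}
\frac{\Delta z}{\mu r}\pm\frac{2\Delta u}{\sqrt\mu}=-\theta(r\pm a)+tc_\pm,\\
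\Delta w-2u\Delta u=\mu(tf(g)-g),\qquad \Delta x=\mu(tf(q)-q).
\end{gathered}
$$

This system is solvable, and by uniqueness its solution is the NT direction. It gives $(\Delta u)^2=t\mu\omega$. With $\mu'=t\mu$, we obtain (15) and the first two identities of (14). The third holds because the new weights and the numbers $f(\lambda_i)$ both sum to $n$.

The function $(f(\lambda)-\lambda)/\sqrt\lambda$ is a convex combination of $(v(\lambda)-\lambda)/\sqrt\lambda$ and $(1-\lambda)/\sqrt\lambda$. Both are nonincreasing, and both are nonpositive for $\lambda\ge1$. Hence $c_+\le\min\{0,c_-\}$, which gives the lower bound in (16). The upper bound follows from $g'>0$ and $f(g)\le1$. Also, (14) gives $g'\le1$ and $\tau\le q'\le1$.

It remains to bound $\ell'$. By (15), $r'\le r+(c_++c_-)/4$ and $a'\ge a-\sqrt t(c_--c_+)/4$. Thus

$$
\sqrt{\ell'}=r'-a'\le\sqrt\ell+\frac{1-\sqrt t}4c_++\frac{1+\sqrt t}4c_-\le\max\Big\{\sqrt\ell,\ \frac{f(\ell)+\ell}{2\sqrt\ell}\Big\}.
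$$

Suppose $\ell\ge\tau$. Then $f(\ell)\le\ell+\sigma(1-\ell)$ and $\sigma\le\sqrt\ell$. The last fraction is at most $\sqrt\ell+(1-\ell)/2\le1$, and at most $\sqrt\ell$ if $\sigma=0$.

Suppose $2\tau/3\le\ell<\tau$. The square of the fraction is at most $(\tau+\sigma+\ell)^2/(4\ell)$, which is largest at $\ell=2\tau/3$. It is therefore at most $8\tau/3<1$, and at most $25\tau/24<\frac12$ if $\sigma=0$. □

We can now prove the main lower bound. Statements about $j\to\infty$ refer to the algorithm without its stopping test.

**Theorem 4.2** *There is $c>0$, depending only on $\beta$ and $\tau$, with the following property. Let $n\ge8$, $\sigma\in[0,\tau]$, $0<\delta\le\frac15$ and $L\ge4\log(8/\delta)$. On problem (10), started at $Z_\delta$, the algorithm needs*

$$
K\ge c\,L\min\{L,\sqrt n,1/\sigma\}
$$

*iterations. If $\sigma=0$, the share $h_j/n$ of the gap carried by the largest eigenvalue satisfies $\liminf_jh_j/n\ge(1-\tau)(1-4/n)$.*

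*Proof* By (16), $a_j>0$ implies $t_j>0$. Since $a_0\ge\delta/2$, the same inequality gives $t_0\ge\delta^2/64$, so $\log(1/t_0)\le L/2$.

Let $j\ge1$, and suppose that $t_0,\dots,t_{j-1}$ are positive. The $j$th iterate is special, and by Remark 1 it lies on the boundary of $\mathcal N(\tau,\beta)$. Hence $\sum_i(\tau-\lambda_i)^+\ge\beta\tau$, which gives $\eta_j\ge\beta\tau/n$. Also, one of $\ell_j,g_j$ is below $\tau$. By (12),

$$
h_j\ge\tfrac53+p_j,\qquad a_j\ge\tfrac12\big(\sqrt{h_j}-1\big)\ge\tfrac19\sqrt{h_j}.
$$

So $t_j>0$, and by induction these statements hold for all $j\ge1$. From (16),

$$
\theta_j\le\log\frac1{t_j}\le\frac{\theta_j}{\sqrt{t_j}}\le\frac{18}{\sqrt{h_j}}\qquad(j\ge1). \tag{17}
$$

We next show that $p_j$ grows. The identity $q'=f(q)$ reads

$$
p_{j+1}=(1-\sigma\theta_j)\Big(p_j+\eta_j\big((n-4)(1-\tau)-p_j\big)\Big).
$$

Here $p_j\le(n-4)(1-\tau)$ and $(n-4)(1-\tau)\ge n/3$. Put $\bar p=\min\{n/6,(\beta\tau/(324\sigma))^2\}$. If $j\ge1$ and $p_j\le\bar p$, then (17) gives $\sigma\theta_jp_j\le18\sigma\sqrt{p_j}\le\beta\tau/18$. Consequently,

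$$
p_{j+1}\ge p_j-\frac{\beta\tau}{18}+\frac23\cdot\frac{\beta\tau}6=p_j+\frac{\beta\tau}{18}.
$$

If $p_j>\bar p$, then $p_{j+1}\ge\frac23\bar p$. By induction, $p_j\ge\min\{\beta\tau(j-1)/18,\frac23\bar p\}$, and so

$$
h_j\ge c_1\min\{j,n,\sigma^{-2}\}\qquad(j\ge1) \tag{18}
$$

for some $c_1=c_1(\beta,\tau)>0$. Combining (17) and (18),

$$
\frac L2\le\sum_{j=1}^{K-1}\log\frac1{t_j}\le\frac{18}{\sqrt{c_1}}\Big(2\sqrt K+\frac K{\min\{\sqrt n,1/\sigma\}}\Big).
$$

This proves the bound on $K$. If $\sigma=0$, the recurrence and $\eta_j\ge\beta\tau/n$ give $p_j\to(n-4)(1-\tau)$, and $h_j\ge p_j$ proves the last claim. □

Theorem 4.1 and Theorem 4.2 with $\delta=\frac15$ determine the worst case.

**Corollary 2** *Fix $\beta$ and $\tau$, and let $n\ge8$, $L\ge15$ and $\sigma\in[0,\tau]$. Over all problems of order $n$ with $k\le4$, and all starting points in $\mathcal N(\tau,\beta)$ with $\sum_i(\lambda_i-1)^+\le1$, the largest number of iterations is $\Theta(L\min\{L,\sqrt n,1/\sigma\})$.*

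For the original algorithm, the count on (10) has an explicit asymptotic form.

**Theorem 4.3** *Fix $\beta,\tau,\delta$, let $\sigma=0$, and put $\eta_*=\sqrt2\beta\tau/((1-\tau)n)$. On problem (10), started at $Z_\delta$,*

$$
K=(1+o(1))\,\frac2{\eta_*}\log\cosh\Big(L\sqrt{\eta_*/32}\Big)\qquad\text{as }\min\{n,L\}\to\infty .
$$

*In particular, $K\sim L^2/32$ if $L/\sqrt n\to0$, and $K\sim L\sqrt{(1-\tau)n/(8\sqrt2\beta\tau)}$ if $L/\sqrt n\to\infty$.*

*Proof* We first describe the $j$th step, with $o(1)$ referring to $\min\{j,n\}\to\infty$. By (17) and (18), $h_j\to\infty$ and $\theta_j=O(h_j^{-1/2})$. Both $r_j$ and $a_j$ equal $\frac12\sqrt{h_j}+O(1)$. We have $c_-=O(1)$, and (13) with $h_j\le n$ gives $c_+=o(1)$. Thus (15) yields

$$
r_{j+1}=r_j+\tfrac14c_-+o(1),\qquad a_{j+1}=a_j-\tfrac14c_-+o(1).
$$

Subtracting and using the arithmetic–geometric mean inequality, we get

$$
\sqrt{\ell_{j+1}}=\frac{v(\ell_j)+\ell_j}{2\sqrt{\ell_j}}+o(1)\ge\sqrt\tau+o(1).
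$$

Therefore $(\tau-\ell_j)^+=o(1)$, and hence $c_-=o(1)$.

By Remark 1, the boundary of the neighborhood must then be reached through the double weight $g_j$, that is, $g_j=\tau-\beta\tau/\sqrt2+o(1)$. It follows that $\eta_j=(1+o(1))\eta_*$. By (14) and the definition of $\omega$,

$$
\frac{\beta\tau}{\sqrt2}+o(1)=\omega_j=\frac{\theta_j^2h_j}{16}+o(1). \tag{19}
$$

Since $\eta_i=O(\eta_*)$ for all $i$ by (13), we also have

$$
q_j-\tau=(1-\tau)\prod_{i<j}(1-\eta_i)=(1-\tau)e^{-(1+o(1))\eta_*j}.
$$

By (12), $h_j=(1+o(1))(1-\tau)n(1-e^{-\eta_*j})$. Substituting in (19),

$$
\log\frac1{t_j}=(1+o(1))\varphi(j),\qquad \varphi(s):=\sqrt{\frac{8\eta_*}{1-e^{-\eta_*s}}}.
$$

Now let $\min\{n,L\}\to\infty$. The terms $\log(1/t_j)$ are bounded uniformly in $j$ and $n$, so their sum over $j<K$ is $L+O(1)$. The function $\varphi$ is decreasing and is $O(s^{-1/2}+n^{-1/2})$. Any fixed initial range thus contributes $O(1)$ both to the sum and to the integral of $\varphi$. Hence

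$$
(1+o(1))L=\int_0^K\varphi(s)\,ds=\sqrt{32/\eta_*}\ \operatorname{arcosh}\big(e^{\eta_*K/2}\big).
$$

We solve this for $K$. The concavity of $\tanh$ gives $x\tanh x\le2\log\cosh x$ for $x>0$, so a factor $1+o(1)$ in the argument changes $\log\cosh$ by a factor $1+o(1)$. This proves the formula. The two special cases follow from its behavior for small and large arguments. □

In our notation, the upper bound of Pirhaji et al. (2015) for $\tau\le\beta$ is $4L\sqrt{n/(\beta\tau)}$. It exceeds the last expression in Theorem 4.3 by a factor less than 17, so its dependence on $n$, $L$, $\beta$ and $\tau$ is sharp.

Those authors also allow $t_j$ to be computed approximately. Our last theorem covers every such rule, including rules that look ahead.

**Theorem 4.4** *Let $\sigma=0$, and replace the choice in step 2 by arbitrary admissible values $t_j$. On problem (10), started at $Z_\delta$,*

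$$
K\ge\min\Big\{\frac{\delta^2L^2}{64\log n},\ \frac{\delta\sqrt n\,L}6\Big\}.
$$

*Proof* Put $\nu_j=h_j+\ell_j$. Lemma 4.1 and (12) give $\ell_j\le1-\delta$, $h_j\ge1+\delta$ and $2\le\nu_j\le n$. Hence $h_j-\ell_j\ge\delta\nu_j$, and

$$
4a_j^2=\frac{(h_j-\ell_j)^2}{(\sqrt{h_j}+\sqrt{\ell_j})^2}\ge\frac{\delta^2\nu_j}2 .
$$

Let $\xi_j=\delta^2\theta_j^2/(16t_j)$. By (16), $\xi_j\nu_j\le2\omega_j\le2$, so $\xi_j\le1$. Since $v(\lambda)\ge(1-\eta)\lambda$, (13) and (14) give

$$
\nu_{j+1}\ge(1-\eta_j+\xi_j)\nu_j\ge\Big(1-\frac1{3n}\Big)(1+\xi_j)\nu_j .
$$

We take logarithms and use $\log(1+\xi_j)\ge\xi_j/2$ and $\log(1-\frac1{3n})\ge-\frac1{2n}$. Summing over $j<K$ gives $\sum\xi_j\le2\log n+K/n$. By the Cauchy–Schwarz inequality,

$$
L^2\le\Big(\sum_{j<K}\frac{\theta_j}{\sqrt{t_j}}\Big)^2\le\frac{32K\log n}{\delta^2}+\frac{16K^2}{\delta^2n}.
$$

One of the last two terms is at least $L^2/2$, which proves the claim. □

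## 5 Concluding remarks

We have shown that centering only on demand can push a constant fraction of the duality gap into one eigenvalue. The algorithm then runs at the short-step rate, even on a nondegenerate problem with a straight central path. For constraint rank at most four and nearly central starts, Corollary 2 gives the exact trade-off between centering and iterations. Centering of fixed strength gives $O(\sqrt n+\sqrt kL)$ iterations for every $k$ and every start in the neighborhood.

The lower bounds are worst-case results. They use the particular points $Z_\delta$ and $n-4$ coordinates that appear in no constraint, and the constant $1/32$ indicates that the loss appears only at high accuracy. They do not cover the directions of Ai and Zhang (2005) or Li and Terlaky (2010). We leave open whether the slowdown occurs on an open set of starting points, and whether the dependence on $k$ in Theorem 4.1 is sharp for $\sigma=0$.
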